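# Minimax Leakage of Learned Privacy Watchdogs for High-Dimensional I.I.D. Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—A privacy watchdog learns from labeled records what to withhold in order to protect a sensitive attribute. We determine how well this can be done when nothing is assumed about how the attribute depends on the features. Records have $d$ i.i.d. features with a known law on a fixed finite alphabet, the attribute takes finitely many values, and the watchdog may erase a fixed fraction $\eta$ of the features of a new record. With $d^r$ training records, for fixed non-integer $r>0$, the minimax leakage converges as $d\to\infty$ to the worst-case leakage of a Gaussian channel with squared correlation $\lambda^{\lceil r\rceil}$. Here $\lambda$ is a single-letter quantity, equal to $1-\eta$ for uniform features. This holds for every leakage measure that averages a continuous convex function of the posterior. For a uniform binary attribute, the minimax guessing probability tends to $\frac12+\frac1\pi\arcsin\lambda^{\lceil r\rceil/2}$, and the limiting probability of violating lift privacy decays doubly exponentially in $r$. The optimal watchdog weights erasure patterns by the reciprocal of a lift. We do not claim that it is computationally efficient.**

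## I. Introduction

Suppose that Alice holds a dataset $\mathcal D^n$ of $n$ independent records from an unknown distribution $P_{S,X}$, where $S$ is a secret and $X=(X_1,\dots,X_d)$ is a vector of features. She wants to publish most features of future records without exposing their secrets. Hsu, Asoodeh and Calmon [1] proposed that she train a *privacy watchdog*, which estimates the *lift*

$$l(s,x)\triangleq\frac{P_{S|X}(s|x)}{P_S(s)}\tag{1}$$

and withholds data whose lift is far from one. However, the lift is a table with exponentially many entries, and an adversary may exploit whichever part of it Alice has failed to learn. What can she guarantee with polynomially many records?

A remark in [1, Sec. IV-A] raises the question of how many samples can be saved because a watchdog needs less than the whole lift function. We give an asymptotically exact answer for watchdogs that erase individual features, assuming that the features are i.i.d. with a known law on a finite alphabet. The conditional law $P_{S|X}$ is arbitrary, and the adversary knows it and has unlimited computing power.

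The answer is a staircase. Throughout the range $d^k\ll n\ll d^{k+1}$, with $k\ge1$ fixed, the minimax leakage is that of a Gaussian channel with squared correlation $\lambda^{k+1}$, where $\lambda<1$ depends only on the feature law and the erasure budget. Thus polynomially many records achieve any fixed level of average-case privacy at any fixed erasure rate, and we identify the exponent. One watchdog is optimal for all the leakage measures that we consider. It does not look at the secret of the record being released, and no watchdog that does can improve on the limit.

Watchdogs and erasure mechanisms for a known distribution are studied in [2], [3]. The guarantees we know of for an unknown distribution require either a model or exponentially many samples in our setting. The feature-wise watchdog of [4] relies on a parametric class that represents the log-lift. The bounds of [5] grow with the alphabet size. The certificates of [6] have error of order $\sqrt{I_{\chi^2}(X;Y)/n}$, and the $\chi^2$-information is exponential in $d$ when the release $Y$ retains a constant fraction of the features. The certificates of [7] restrict $Y$ to few values.

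Our proofs use several existing ideas. The decomposition of polynomials into nearly Gaussian pieces is due to De and Servedio [8], and Jones [9] gives a version graded by degree and relates the grading to noise stability. Section III-A adapts this idea to erasure channels. Achievability on the lowest step of the staircase is closely related to the Majority is Stablest theorem [10]. Noise-stable functions are known to be learnable through low-degree polynomials [11], and a staircase in $\log n/\log d$ appears in kernel regression [12]. We also use the pigeonhole argument of strong regularity lemmas [13] and Talagrand's transportation inequality [14]. The contributions here are the minimax formula, the mechanism that attains it, and the converse for all trained erasure mechanisms.

Section II states the result. Section III constructs the mechanism, and Section IV shows how to train it and why it cannot be improved. Proofs are in the Appendix.

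### A. Notation

The secret takes values in a finite set $\mathcal S$, and $\Delta$ is the probability simplex on $\mathcal S$. The features are i.i.d. with law $\nu$, which has full support on an alphabet $\mathcal X$ of size $q\ge2$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|h\|^2=\mathbb E|h(X)|^2$ for a function $h$. The Euclidean projection onto $\Delta$ is $\Pi$, and the standard normal distribution function is $\Phi$. Logarithms are natural. We set $D_0=\log d$ and $D_k=d^k$ for $k\ge1$.

## II. Minimax Leakage of a Learned Watchdog

### A. Watchdogs and Leakage Measures

We describe a secret by the function $f:\mathcal X^d\to\Delta$ with $f(x)=P_{S|X=x}$.

**Definition 1.** Let $\eta\in(0,1)$. An *$\eta$-erasure channel* $K(y|x,s)$ replaces at most $\eta d$ coordinates of $x$ by the symbol $\perp$ and leaves the others unchanged. It is *blind* if it does not depend on $s$. A *watchdog* assigns an $\eta$-erasure channel $K_{\mathcal D^n}$ to each dataset.

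The trained channel is public and is applied to a new record $(S,X)$. For a continuous convex function $\Psi:\Delta\to\mathbb R$, its leakage is

$$L_\Psi(f,K)\triangleq\mathbb E\,\Psi(P_{S|Y}).$$

Fix a prior $p$ of full support. The choice $\Psi(t)=D(t\|p)$ gives $I(S;Y)$, and $\Psi(t)=\max_st_s$ gives the probability of guessing $S$. Every $f$-information whose generator is continuous on $[0,\infty)$ also has this form.

**Definition 2.** The *minimax leakage* is

$$L^*_\Psi(d,n)\triangleq\inf_{\text{watchdogs}}\ \sup_{f:\ \mathbb Ef=p}\ \mathbb E_{\mathcal D^n}L_\Psi(f,K_{\mathcal D^n}).$$

### B. The Limiting Value

For $e:\mathcal X\to[0,1]$ with $\mathbb Ee>0$, let $Y_1$ be obtained by erasing $X_1$ with probability $e(X_1)$. For a function $\phi$ on $\mathcal X$, put

$$J(e,\phi)\triangleq\mathbb E\big|\mathbb E[\phi(X_1)|Y_1]\big|^2=\mathbb E[(1-e)|\phi|^2]+\frac{|\mathbb E[e\phi]|^2}{\mathbb Ee}.\tag{2}$$

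Let $\lambda_e$ be the maximum of $J(e,\phi)$ over real $\phi$ with mean zero and variance one. This is the largest principal inertia component of $(X_1,Y_1)$ [15]. Define

$$\lambda\triangleq\min_{e:\ \mathbb Ee=\eta}\lambda_e.\tag{3}$$

We have $\lambda>0$ by (2) and compactness, and a constant $e$ gives $\lambda\le1-\eta$. For uniform $\nu$ we have $\lambda=1-\eta$, because the first term in (2) averages to $1-\eta$ over an orthonormal basis of mean-zero functions.

Next, let $Z$ and $\tilde Z$ be jointly Gaussian standard vectors in $\mathbb R^m$ with cross-covariance $\rho I$. The worst-case Gaussian leakage is

$$\Gamma_\Psi(p,\rho)\triangleq\sup_{m\ge1}\ \sup_{F:\mathbb R^m\to\Delta,\ \mathbb EF(Z)=p}\mathbb E\,\Psi\big(\mathbb E[F(Z)|\tilde Z]\big).\tag{4}$$

**Theorem 1.** *Fix $\nu,\eta,\mathcal S,p,\Psi$ as above and an integer $k\ge0$. Let $\rho_k=\lambda^{(k+1)/2}$, $n=n(d)$ and $d\to\infty$.*

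1) *If $n/D_k\to\infty$, then $\limsup L^*_\Psi(d,n)\le\Gamma_\Psi(p,\rho_k)$. The bound is achieved by blind watchdogs that depend on neither $\Psi$ nor $p$.*
2) *If $n/d^{k+1}\to0$, then $\liminf L^*_\Psi(d,n)\ge\Gamma_\Psi(p,\rho_k)$.*

*In particular, for every non-integer $r>0$,*

$$\lim_{d\to\infty}L^*_\Psi(d,\lfloor d^r\rfloor)=\Gamma_\Psi\big(p,\lambda^{\lceil r\rceil/2}\big).$$

The two parts follow from Propositions 2 and 3. It suffices to prove them for *gain functions*

$$\Psi(t)=\max_{\mathbf b\in\mathcal B}\langle\mathbf b,t\rangle,\qquad\mathcal B\subset[0,1]^{\mathcal S}\text{ finite}.$$

Indeed, every continuous convex function on $\Delta$ is a uniform limit of positively scaled and shifted gain functions. A gain function is convex, monotone, positively homogeneous and $1$-Lipschitz in $\ell_1$ on $\mathbb R_+^{\mathcal S}$. Its leakage $L_\Psi=\sum_y\Psi(P_{S,Y}(\cdot,y))$ is the best expected reward of an adversary who chooses $\mathbf b$ after seeing $Y$ and receives $\mathbf b_S$.

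**Lemma 1.** *For every gain function $\Psi$:*

1) *$|\Gamma_\Psi(p,\rho)-\Gamma_\Psi(p',\rho)|\le|p-p'|_1$ for all $p,p'\in\Delta$.*
2) *$|\Gamma_\Psi(p,\rho)-\Gamma_\Psi(p,\rho')|\le\sqrt{|\mathcal S|}\sup_j|\rho^j-\rho'^j|$.*
3) *The objective in (4) is still at most $\Gamma_\Psi(p,\rho)$ if the independent pairs $(Z_i,\tilde Z_i)$ have arbitrary correlations in $[0,\rho]$.*

*Proof.* See Appendix A. □

### C. Binary Secrets and Lift Privacy

For a binary secret, Borell's inequality [16] evaluates (4).

**Corollary 1.** *Let $\mathcal S=\{0,1\}$, and suppose that $n/D_k\to\infty$ and $n/d^{k+1}\to0$. Then $L^*_\Psi(d,n)$ tends to the leakage about $1_{\{Z\le\Phi^{-1}(p_1)\}}$ from $\tilde Z$, where $Z,\tilde Z$ are standard Gaussian scalars with correlation $\rho_k$. For uniform $p$, the minimax guessing probability tends to*

$$\frac12+\frac1\pi\arcsin\lambda^{(k+1)/2}.$$

| Range of $r$ | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
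|---|---|---|---|---|---|
| Guessing probability | $3/4$ | $2/3$ | $0.615$ | $0.580$ | $0.557$ |

TABLE I: Limiting values for a uniform secret bit, uniform features, $\eta=1/2$ and $n=\lfloor d^r\rfloor$.

The theorem also governs the privacy notion of [1]. Say that an output $y$ *violates $\varepsilon$-lift privacy* if $|\log l(s,y)|>\varepsilon$ for some $s$.

**Corollary 2.** *Let $S$ be a uniform bit and fix $\varepsilon>0$. Suppose that $n/D_k\to\infty$ and $n/d^{k+1}\to0$. Let $\delta_k$ be either the lower or the upper limit, as $d\to\infty$, of the minimax probability of a violation. Then $\delta_k>0$, and as $k\to\infty$,*

$$\log\frac1{\delta_k}=(1+o(1))\,\frac{\Phi^{-1}(e^{-\varepsilon}/2)^2}{2\lambda^{k+1}}.$$

*Proof of Corollaries 1 and 2.* See Appendix B. □

So no polynomial sample size gives lift privacy with probability one for all secrets. On the other hand, if $d\to\infty$ first, a small failure probability $\delta$ needs only the exponent $r=\log\log(1/\delta)/\log(1/\lambda)+O(1)$.

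## III. Inverse-Lift Privacy Watchdog

Suppose that the features are uniform signs and the secret is their majority. Random erasures leave the visible sum correlated with the full sum. Alice can remove this dependence by redrawing the erasures, accepting each draw with probability inversely proportional to the lift between the two sums. We apply this idea to everything that she can learn, and show that it does not expose what she cannot learn.

### A. Gaussian Frames

Fix $e:\mathcal X\to(0,1)$ with $\mathbb Ee<\eta$ and $\lambda_e<1$. The *base channel* $K_0$ applies $e$ independently to each feature, and $\mathbb E_0$ denotes expectation under it.

The singular value decomposition gives an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{q-1}$ of $L^2(\nu)$ and orthonormal functions $\psi_0=1,\psi_1,\dots,\psi_{q-1}$ of $Y_1$ such that

$$\mathbb E_0[\phi_a(X_1)|Y_1]=\sigma_a\psi_a(Y_1),\qquad\mathbb E_0[\psi_a(Y_1)|X_1]=\sigma_a\phi_a(X_1).$$

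Here $\sigma_0=1$ and, by (2), $0<\sigma_a\le\sqrt{\lambda_e}$ for $a\ge1$.

For $\alpha\in\{0,\dots,q-1\}^d$, define the monomials $\phi_\alpha(x)=\prod_i\phi_{\alpha_i}(x_i)$ and $\psi_\alpha(y)=\prod_i\psi_{\alpha_i}(y_i)$. The *degree* $|\alpha|$ is the number of nonzero entries, and the *weight* is $\sigma_\alpha=\prod_i\sigma_{\alpha_i}$. Then

$$\mathbb E_0[\phi_\alpha|Y]=\sigma_\alpha\psi_\alpha,\qquad\mathbb E_0[\psi_\alpha|X]=\sigma_\alpha\phi_\alpha,\qquad\sigma_\alpha\le\lambda_e^{|\alpha|/2}.\tag{5}$$

By hypercontractivity [17, Ch. 10], a polynomial of bounded degree and norm has each of its moments bounded independently of $d$.

To take limits, fix an increasing sequence of dimensions and a free ultrafilter on it. Limits in this section and in Appendices C–E are along this ultrafilter. Let $\mathcal H$ be the Hilbert space ultraproduct. Its elements are sequences $h=(h_d)$ of functions on $\mathcal X^d$ with bounded norms, modulo null sequences, and $\langle h,h'\rangle=\lim\mathbb E[h_dh_d']$. Vector-valued functions are treated componentwise.

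Let $\mathcal H_{j,\sigma}$ consist of the sequences that use only monomials of degree $j$ and weight $\sigma$. These subspaces are closed and mutually orthogonal. Let $\mathcal P_j$ be the finite sum of those of degree at most $j$.

**Definition 3.** A *coordinate* is a sequence $X_{i_d}$. An element of $\mathcal H_{1,\sigma}$ is *regular* if it is orthogonal to every $\phi_a(X_{i_d})$. For $j\ge2$, an element of $\mathcal H_{j,\sigma}$ is *regular* if it is orthogonal to $AA'$ whenever $A\in\mathcal P_\ell$, $A'\in\mathcal P_{j-\ell}$ and $1\le\ell<j$.

A *frame* $U$ is a finite list of distinct coordinates and orthonormal regular polynomials. Its degree is the largest degree of these polynomials, or zero if there are none.

By Gram–Schmidt within each $\mathcal H_{j,\sigma}$, a frame can be extended to contain the coordinates and span the polynomials of any other frame. The extension has the larger of the two degrees.

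The *visible part* $\tilde U$ of a frame is obtained by replacing each $X_i$ by $Y_i$ and each $G=\sum c_\alpha\phi_\alpha(X)$ by $\tilde G=\sum c_\alpha\psi_\alpha(Y)$. Let $(U_\infty,\tilde U_\infty)$ have independent components: a copy of $(X_1,Y_1)$ for each coordinate, and a standard Gaussian pair with correlation $\sigma$ for each polynomial of weight $\sigma$.

**Lemma 2.** *Under the base channel, $(U,\tilde U)$ converges in law to $(U_\infty,\tilde U_\infty)$. For bounded continuous $h$, let $h_1$ and $h_2$ be the continuous versions of the conditional expectations of $h(U_\infty,\tilde U_\infty)$ given $\tilde U_\infty$ and given $U_\infty$. Then, in mean square,*

$$\mathbb E_0[h(U,\tilde U)|Y]-h_1(\tilde U)\to0,\qquad\mathbb E_0[h(U,\tilde U)|X]-h_2(U)\to0.$$

*Proof.* See Appendix C. □

Let $\mathcal C\subset\mathcal H$ be the closure of the bounded continuous functions of frames. Define $\mathcal C_k$ in the same way from frames of degree at most $k$. Since frames can be merged, these are linear subspaces. Each contains all bounded Lipschitz functions of finitely many of its elements.

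**Lemma 3.** *$\mathcal P_j\subset\mathcal C_j$ for every $j\ge0$.*

*Proof.* See Appendix D. □

### B. The Mechanism

Given a frame $U$, define

$$w^*(u,\tilde u)=\prod_{\text{coordinates }i}\frac{1_{\{\tilde u_i=\perp\}}}{e(u_i)}\ \prod_{\text{polynomials }i}\frac1{l_i(u_i,\tilde u_i)},\tag{6}$$

where $l_i$ is the lift, or density ratio, of the $i$th Gaussian pair. Reweighting the law of $(U_\infty,\tilde U_\infty)$ by $w^*$ gives a probability law under which $U_\infty$ keeps its marginal and is independent of $\tilde U_\infty$.

For a truncation level $B\ge1$, set $w=\min\{w^*,B\}$. The mechanism is

$$K(y|x)\ \propto\ K_0(y|x)\,w\big(U(x),\tilde U(y)\big)\,1_{\{y\text{ has at most }\eta d\text{ erasures}\}}.\tag{7}$$

For large $d$ this is a blind $\eta$-erasure channel. Its normalizer is positive because erasing exactly the listed coordinates has positive weight.

The frame will come from a regression estimate of $f$. For $k\ge1$, let $\mathcal N_m$ be the class of networks

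$$x\mapsto\Pi\Big(\sum_{i=1}^m\mathbf c_i\cos P_i(x)\Big),\qquad\mathbf c_i\in[-m,m]^{\mathcal S},\quad\deg P_i\le k,\quad\|P_i\|\le m.$$

For $k=0$, let $\mathcal N_m$ be the class of $\Delta$-valued functions of at most $m$ features. These classes are compact and increase with $m$.

**Proposition 1.** *Let $\rho=\lambda_e^{(k+1)/2}$. For every $m\ge1$ and $\tau\in(0,1)$ there is an integer $M=M(m,\tau)\ge m$ with the following property. For each $d\ge M$ and $g\in\mathcal N_m$ there is a blind $\eta$-erasure channel $K_g$ such that*

$$L_\Psi(f,K_g)\le\Gamma_\Psi(\mathbb Ef,\rho)+8\sqrt{|\mathcal S|}\,\tau\tag{8}$$

*for every gain function $\Psi$ and every $f:\mathcal X^d\to\Delta$ that satisfies*

$$\|f-g\|^2\le\min_{h\in\mathcal N_M}\|f-h\|^2+\tau^2.\tag{9}$$

*Proof.* See Appendix E. □

Condition (9) does not require $g$ to be close to $f$. It only requires that a larger network would not predict much better, which Alice can check from data.

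## IV. Learning the Watchdog

### A. The Estimator

Fix $\tau$. Let $m_0=1$ and $m_{i+1}=M(m_i,\tau)$ for $i<I=\lceil4/\tau^2\rceil$. Let $\hat R_i\in[0,2]$ be the smallest empirical value on $\mathcal N_{m_i}$ of the risk

$$R(h)=\mathbb E|h(X)-\mathbf 1_S|^2,$$

where $\mathbf 1_S$ is the one-hot encoding of $S$. Some $i<I$ satisfies $\hat R_i-\hat R_{i+1}\le\tau^2/2$. Alice takes an empirical minimizer $\hat g\in\mathcal N_{m_i}$ for the first such $i$ and uses the channel $K_{\hat g}$.

**Proposition 2.** *If $n/D_k\to\infty$, then $e$ and $\tau$ can be chosen as functions of $d$ so that*

$$\limsup_{d\to\infty}\ \sup_{f,\Psi}\ \big[\mathbb EL_\Psi(f,K_{\hat g})-\Gamma_\Psi(\mathbb Ef,\rho_k)\big]\le0,$$

*where the supremum is over all $f:\mathcal X^d\to\Delta$ and all gain functions.*

*Proof.* See Appendix F. □

### B. The Converse

The hardest secrets are functions of random polynomials of degree $k+1$. Their coefficients are too numerous to learn, and the adversary can estimate their values whichever features Alice erases.

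**Proposition 3.** *If $n/d^{k+1}\to0$, then $\liminf L^*_\Psi(d,n)\ge\Gamma_\Psi(p,\rho_k)$ for every gain function $\Psi$.*

*Proof.* See Appendix G. □

We close with the scope of the result. Proposition 1 is proved by compactness, so we obtain neither a convergence rate nor an efficient algorithm. When $n$ is of order $d^k$, Theorem 1 only places the leakage between two consecutive steps. Dependent features remain open, although some assumption on $P_X$ is unavoidable. If $X$ lies in a code of minimum distance greater than $\eta d$, every permitted output determines $X$.

## Appendix

### A. Proof of Lemma 1

Let $F$ be $\Delta$-valued with mean $p$, and let $\mathsf T$ be the transition matrix of a maximal coupling of $p$ to $p'$. The *recentered* function $F\mathsf T$ has mean $p'$, and

$$\mathbb E|F-F\mathsf T|_1\le2\sum_sp_s(1-\mathsf T_{ss})=|p-p'|_1.\tag{10}$$

Part 1 follows because $\Psi$ is Lipschitz.

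For part 2, conditioning on $\tilde Z$ multiplies the $j$th Hermite component of $F$ by $\rho^j$. The functions obtained for $\rho$ and $\rho'$ therefore differ by at most $\sup_j|\rho^j-\rho'^j|$ in $L^2$.

For part 3, the observation can be generated by adding noise to a $\rho$-correlated copy of $Z$, so Jensen's inequality applies. □

### B. Proof of Corollaries 1 and 2

Borell's inequality [16], [18] states that for $\rho\in[0,1)$ and $F,H:\mathbb R^m\to[0,1]$,

$$\mathbb E[F(Z)H(\tilde Z)]\le\mathbb E[F^*(Z)H^*(\tilde Z)],$$

where $F^*(z)=1_{\{z_1\le\Phi^{-1}(\mathbb EF)\}}$ and $H^*$ is defined likewise. Put $Q=\mathbb E[F|\tilde Z]$ and $Q^*=\mathbb E[F^*|\tilde Z]$. For any $c$, the choice $H=1_{\{Q>c\}}$ gives

$$\mathbb E(Q-c)_+=\mathbb E[(F-c)H]\le\mathbb E[(F^*-c)H^*]\le\mathbb E(Q^*-c)_+.$$

The means are equal, so $Q^*$ dominates $Q$ in convex order and $F^*$ attains (4). The signs of two $\rho$-correlated standard Gaussians agree with probability $\frac12+\frac1\pi\arcsin\rho$. Together with Theorem 1, this proves Corollary 1.

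For Corollary 2, note that $2-e^{\varepsilon}\le e^{-\varepsilon}$. Hence a posterior $t$ is a violation exactly when $\min_st_s<e^{-\varepsilon}/2$. The function $\Psi_\varepsilon(t)=(e^{-\varepsilon}/2-\min_st_s)_+$ is convex. For $0<\varepsilon'<\varepsilon$, the indicator of a violation lies between $\Psi_\varepsilon$ and a constant multiple of $\Psi_{\varepsilon'}$.

In the scalar Gaussian model, $\min_st_s=\Phi(-\theta|\tilde Z|)$ with $\theta=\rho_k/\sqrt{1-\rho_k^2}$. Write $z_\varepsilon=-\Phi^{-1}(e^{-\varepsilon}/2)$. For $\varepsilon'<\varepsilon<\varepsilon''$, Corollary 1 gives

$$c\Pr\{|\tilde Z|>z_{\varepsilon''}/\theta\}\le\delta_k\le C\Pr\{|\tilde Z|>z_{\varepsilon'}/\theta\},$$

with positive constants independent of $k$. Take logarithms, let $k\to\infty$, and then let $\varepsilon',\varepsilon''\to\varepsilon$. □

### C. Proof of Lemma 2

Let $G=\sum c_\alpha\phi_\alpha$ be homogeneous of degree $j$. The *influence* of coordinate $i$ is $\sum_{\alpha_i\ne0}c_\alpha^2$. For $1\le\ell<j$, the *flattening* $\mathsf M_\ell$ is the matrix indexed by $|\beta|=\ell$ and $|\gamma|=j-\ell$ whose entry is $c_{\beta+\gamma}$ if the supports are disjoint, and zero otherwise. We use the following known central limit theorem.

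*Fact.* Consider finitely many homogeneous polynomials, of fixed positive degrees, in $d$ i.i.d. copies of a fixed finite-valued random variable. Suppose that their covariances converge, and that their maximal influences and the operator norms of all their flattenings tend to zero. Then they converge jointly in law to a centered Gaussian vector with the limiting covariance.

Indeed, the invariance principle [10, Thm. 3.18], applied to linear combinations, replaces the nonconstant basis functions by independent Gaussians. The resulting multiple integrals have contraction norms of order

$$\|\mathsf M_\ell^\top\mathsf M_\ell\|_{\rm F}\le\|\mathsf M_\ell\|_{\rm op}\|\mathsf M_\ell\|_{\rm F}\to0.$$

The theorems of Nualart–Peccati and Peccati–Tudor [19, Thms. 5.2.7 and 6.2.3] then apply. The statement transfers to ultrafilter limits by passing to subsequences.

A regular polynomial satisfies these hypotheses. For $j=1$, Definition 3 says that its largest coefficient tends to zero. For $j\ge2$, $\mathsf M_\ell$ is the matrix of the bilinear form $(A,A')\mapsto\mathbb E[GAA']$ on homogeneous polynomials of degrees $\ell$ and $j-\ell$. Its operator norm therefore tends to zero. Each influence is the sum of the squared norms of $q-1$ rows of $\mathsf M_1$, so the influences vanish too.

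Consequently, we may delete from the polynomials of $U$ all monomials that involve its listed coordinates. This changes the polynomials and their visible parts by $o(1)$ in $L^2$, and makes them independent of those coordinates.

Let $X'$ be a conditionally independent copy of $X$ given $Y$, and let $U'$ be the frame evaluated at $X'$. The triples $(X_i,X_i',Y_i)$ are i.i.d. As polynomials in these triples, $G(X)$, $G(X')$ and $\tilde G(Y)$ arise from $G$ by isometric embeddings of the single-letter function space. Their influences and flattening norms are therefore those of $G$. By (5), for frame polynomials $G,H$, with $G$ of weight $\sigma$,

$$\mathbb E_0[\tilde G\tilde H]\to\langle G,H\rangle,\qquad\mathbb E_0[G\tilde H]\to\sigma\langle G,H\rangle,\qquad\mathbb E_0[G(X)H(X')]\to\sigma^2\langle G,H\rangle.$$

By the Fact, $(U,U',\tilde U)$ converges in law to $(U_\infty,U_\infty',\tilde U_\infty)$, where the first two entries are conditionally i.i.d. given the third. Hence

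$$\mathbb E_0\big(\mathbb E_0[h|Y]-h_1(\tilde U)\big)^2=\mathbb E_0\big[(h(U,\tilde U)-h_1(\tilde U))(h(U',\tilde U)-h_1(\tilde U))\big]\to0.$$

The second limit follows in the same way from two conditionally independent outputs $Y,Y'$ given $X$. □

### D. Proof of Lemma 3

We use induction on $j$, the case $j=0$ being trivial. A regular polynomial of degree $j$ belongs to $\mathcal C_j$, since hypercontractivity makes it the limit of its truncations.

For $j=1$, project an element of $\mathcal H_{1,\sigma}$ onto the closed span of the functions $\phi_a(X_{i_d})$ with $\sigma_a=\sigma$. The projection is in $\mathcal C_0$, and the remainder is regular.

For $j\ge2$, take $A\in\mathcal H_{\ell,\sigma'}$ and $A'\in\mathcal H_{j-\ell,\sigma''}$ with $1\le\ell<j$. Both are in $\mathcal C_{j-1}$. So is $AA'$, which by hypercontractivity is the limit of the products of their truncations. The degree-$j$ part of $AA'$ differs from $AA'$ by an element of $\mathcal P_{j-1}$, so it is in $\mathcal C_{j-1}$ as well. It comes from monomials with disjoint supports, and thus lies in $\mathcal H_{j,\sigma'\sigma''}$.

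Project an element of $\mathcal H_{j,\sigma}$ onto the closed span of these degree-$j$ parts with $\sigma'\sigma''=\sigma$. The projection is in $\mathcal C_{j-1}$. The remainder is also orthogonal to all components of other degrees or weights, so it is regular. □

### E. Proof of Proposition 1

Suppose that the claim fails for some $m$ and $\tau$. Then there are an increasing sequence of dimensions, integers $M_d\to\infty$, and functions $g_d\in\mathcal N_m$ for which no channel has the stated property with $M=M_d$. We work in the space $\mathcal H$ of this sequence.

*Step 1: Choice of the channel.* We have $g\in\mathcal C_k$. For $k\ge1$, this holds because the vectors $\mathbf c_i$ converge and the $P_i$ lie in $\mathcal C_k$ by Lemma 3. For $k=0$, $g$ is a function of $m$ coordinates whose table converges.

Choose a frame $U$ of degree at most $k$ and a continuous $\Delta$-valued function $g_0$ with $\|g-g_0(U)\|\le\tau$. Choose $B\ge1$ so that $\mathbb Ew(U_\infty,\tilde U_\infty)\ge1-\tau$, and let $K$ be the channel (7).

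Since $\mathbb Ee<\eta$, the indicator in (7) equals one with probability $1-o(1)$ under the base channel. Thus the $\ell_1$ distance between the law of $(X,Y)$ under $K$ and the base law reweighted by $w$ is at most

$$\mathbb E\big|1-\mathbb E_0[w|X]\big|+o(1)=\mathbb E\big|1-\mathbb E[w|U_\infty]\big|+o(1)\le\tau+o(1).$$

Here we used Lemma 2 and $\mathbb E[w|U_\infty]\le\mathbb E[w^*|U_\infty]=1$. It follows that, uniformly in $f$ and in the gain function,

$$L_\Psi(f,K)\le\mathbb E_0\Psi\big(\mathbb E_0[wf|Y]\big)+\tau+o(1).\tag{11}$$

By assumption, there are $f_d$ and $\Psi_d$ that satisfy (9) with $M=M_d$ and violate (8) for this channel. Fix them.

*Step 2: Decomposition of the secret.* Let $f_{\rm lo}$ and $f_{\rm all}$ be the orthogonal projections of $f$ onto $\mathcal C_k$ and $\mathcal C$. Each is a limit of continuous $\Delta$-valued functions of the corresponding frames. To see this, note that applying $\Pi$ to an approximant keeps it in the subspace and does not increase its distance to $f$. By Pythagoras, it does not increase its distance to the projection either.

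A continuous $\Delta$-valued function of a frame of degree at most $k$ can be approximated in $\mathcal H$, to any accuracy, from a class $\mathcal N_{m'}$ with $m'$ independent of $d$. For $k=0$ this is immediate. For $k\ge1$, encode each coordinate by $(\phi_a(X_{i_d}))_a$, use the density of trigonometric polynomials in $L^2$ of the limit law, and apply $\Pi$.

Since $M_d\to\infty$, condition (9) gives $\|f-g\|^2\le\|f-f_{\rm lo}\|^2+\tau^2$. Hence $\|f_{\rm lo}-g\|\le\tau$, and

$$\|f_{\rm lo}-g_0(U)\|\le2\tau.\tag{12}$$

Extend $U$ to a frame $(U,W,G)$ and choose a continuous $\Delta$-valued $F$ such that

$$\|f_{\rm all}-F(U,W,G)\|\le\tau/B.\tag{13}$$

Here $W$ lists the new coordinates and the new polynomials of degree at most $k$. The list $G$ contains those of higher degree, whose weights are at most $\rho$ by (5).

*Step 3: The remainder is invisible.* Put $f^\perp=f-f_{\rm all}$. For bounded continuous $h$, multiplication by $h(U)$ is self-adjoint and preserves $\mathcal C$. So $h(U)f^\perp$ is orthogonal to $\mathcal C$, and by Lemma 3 to every $\mathcal P_j$. By (5),

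$$\lim\mathbb E_0\big|\mathbb E_0[h(U)f^\perp|Y]\big|^2\le\lambda_e^j\,\|h(U)f^\perp\|^2\quad\text{for every }j,$$

so this limit is zero.

Finite sums of products $h(u)h'(\tilde u)$ of bounded continuous functions approximate $w$ in $L^2$ of the limit law. Since $\tilde U$ is a function of $Y$, the Cauchy–Schwarz inequality gives $\mathbb E_0|\mathbb E_0[wf^\perp|Y]|_1\to0$.

Combine this with (11), (13), the bound $w\le B$, and Lemma 2. We obtain

$$L_{\Psi_d}(f_d,K)\le\mathbb E\,\Psi_d\big(\mathbb E[wF|\tilde U_\infty,\tilde W_\infty,\tilde G_\infty]\big)+(1+\sqrt{|\mathcal S|})\tau+o(1).\tag{14}$$

The dependence of $\Psi_d$ on $d$ is harmless, because convergence in law of bounded random vectors is uniform over $1$-Lipschitz test functions.

*Step 4: The limit model.* From now on all frames denote their limits. The three pairs $(U,\tilde U)$, $(W,\tilde W)$ and $(G,\tilde G)$ are independent. Let $\bar F=\mathbb E[F|W,G]$ and $p(W)=\mathbb E[F|W]$. The property of $w^*$ stated after (6) gives

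$$\mathbb E[w^*F|\tilde U,\tilde W,\tilde G]=\mathbb E[w^*|\tilde U]\ \mathbb E[\bar F|\tilde W,\tilde G].$$

The first factor has mean one and is independent of the second. Since $w\le w^*$, every gain function satisfies

$$\begin{aligned}\mathbb E\Psi\big(\mathbb E[wF|\tilde U,\tilde W,\tilde G]\big)&\le\mathbb E\Psi\big(\mathbb E[\bar F|\tilde W,\tilde G]\big)\\&\le\mathbb E\Psi\big(\mathbb E[\bar F|W,\tilde G]\big)\\&\le\mathbb E\,\Gamma_\Psi(p(W),\rho).\end{aligned}\tag{15}$$

The first step uses monotonicity and homogeneity. The second is Jensen's inequality. The third is part 3 of Lemma 1, applied for each value of $W$.

It remains to show that $p(W)$ is nearly constant. Let $h=\mathbb E[F|U,W]-g_0(U)$. This bounded continuous function of $(U,W)$ defines an element of $\mathcal C_k$. By (12) and (13),

$$\|h\|^2=\langle F-g_0,h\rangle=\langle F-f_{\rm all},h\rangle+\langle f_{\rm lo}-g_0,h\rangle\le3\tau\|h\|.$$

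Averaging over $U$ shows that $p(W)$ is within $3\tau$ of $\mathbb Eg_0$ in $L^2$. Also $|\lim\mathbb Ef_d-\mathbb Eg_0|\le2\tau$ by (12). Therefore

$$\mathbb E|p(W)-\mathbb Ef_d|_1\le5\sqrt{|\mathcal S|}\,\tau+o(1).$$

Now (14), (15) and part 1 of Lemma 1 give

$$L_{\Psi_d}(f_d,K)\le\Gamma_{\Psi_d}(\mathbb Ef_d,\rho)+7\sqrt{|\mathcal S|}\,\tau+o(1).$$

This contradicts the violation of (8). □

### F. Proof of Proposition 2

Fix $\tau$. By perturbing a minimizer in (3), choose $e:\mathcal X\to(0,1)$ with $\mathbb Ee<\eta$ and with $\lambda_e<1$ close to $\lambda$. By part 2 of Lemma 1, we can arrange that replacing $\rho=\lambda_e^{(k+1)/2}$ by $\rho_k$ changes $\Gamma_\Psi$ by at most $\tau$, for all priors and gain functions.

For fixed $m$, the empirical risk converges in probability to $R$ uniformly on $\mathcal N_m$, and uniformly in $f$:

- For $k\ge1$, there are $O(d^k)$ orthonormal monomials of degree at most $k$. The polynomials of norm at most $m$ therefore have Rademacher complexity $O(\sqrt{d^k/n})$. The loss is Lipschitz in $(P_1(x),\dots,P_m(x),\mathbf c_1,\dots,\mathbf c_m)$, with a constant independent of $d$. Symmetrization and vector contraction [20] bound the expected uniform deviation by $O(\sqrt{d^k/n})$.
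- For $k=0$, the class has a sup-norm net of size $O(d^m)$ at each fixed accuracy. Hoeffding's inequality and a union bound suffice, since $n/\log d\to\infty$.

Thus, with probability $1-o(1)$, the deviation on $\mathcal N_{m_I}$ is at most $\tau^2/4$. On this event,

$$R(\hat g)\le\hat R_i+\frac{\tau^2}4\le\hat R_{i+1}+\frac{3\tau^2}4\le\min_{h\in\mathcal N_{m_{i+1}}}R(h)+\tau^2.$$

Since $R(h)-\|f-h\|^2$ does not depend on $h$, this is (9). Leakage under a gain function lies in $[0,1]$, so Proposition 1 gives

$$\mathbb EL_\Psi(f,K_{\hat g})\le\Gamma_\Psi(\mathbb Ef,\rho_k)+(8\sqrt{|\mathcal S|}+1)\tau+o(1)$$

uniformly in $f$ and $\Psi$. Finally, let $\tau$ decrease to zero slowly enough with $d$. □

### G. Proof of Proposition 3

Write $\rho=\rho_k$ and $N=\binom d{k+1}$. Fix any sequence of watchdogs and a Lipschitz function $F:\mathbb R^m\to\Delta$ with Gaussian mean $p$. By density and (10), such functions approach the supremum in (4).

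*Step 1: A feature map.* Let $\mathsf J_e$ be the matrix of the quadratic form $J(e,\cdot)$ on mean-zero real functions. Then $\lambda_e=\max_{\mathsf C}\operatorname{tr}(\mathsf C\mathsf J_e)$, where $\mathsf C$ ranges over positive semidefinite matrices of trace one. On $\{\mathbb Ee=\eta\}$ this trace is convex in $e$ by (2), and it is linear in $\mathsf C$.

Apply the minimax theorem and take the spectral decomposition of an optimal $\mathsf C$. This yields $\phi:\mathcal X\to\mathbb R^{q-1}$ such that

$$\mathbb E\phi=0,\qquad\mathbb E|\phi|^2=1,\qquad J(e,\phi)\ge\lambda\ \text{ whenever }\mathbb Ee=\eta.\tag{16}$$

Define

$$\mathbf v(x)=N^{-1/2}\Big(\bigotimes_{i\in T}\phi(x_i)\Big)_{T\subset\{1,\dots,d\},\ |T|=k+1}.$$

Distinct blocks are uncorrelated and $\mathbb E[\phi\phi^\top]\preceq I$, so $\mathbb E[\mathbf v\mathbf v^\top]\preceq I/N$. For uniformly bounded real numbers $a_i$,

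$$\frac1N\sum_{|T|=k+1}\prod_{i\in T}a_i=\Big(\frac1d\sum_ia_i\Big)^{k+1}+O(1/d).\tag{17}$$

In particular, $|\mathbf v(X)|\to1$ in probability.

*Step 2: A random secret.* Let $\Theta$ be a matrix with $m$ rows and independent standard Gaussian entries, and put $p_\Theta=\mathbb E_XF(\Theta\mathbf v(X))$. Then $\mathbb Ep_\Theta\to p$. The map $\Theta\mapsto p_\Theta$ is $O(N^{-1/2})$-Lipschitz, so its variance tends to zero by the Gaussian Poincaré inequality.

Let $f_\Theta$ be $F(\Theta\mathbf v(\cdot))$ recentered to have mean exactly $p$. By (10),

$$\mathbb E|f_\Theta(X)-F(\Theta\mathbf v(X))|_1\to0.\tag{18}$$

Draw $\mathcal D^n$ using $f_\Theta$. Its features are independent of $\Theta$, so $I(\Theta;\mathcal D^n)\le n\log|\mathcal S|$.

Talagrand's inequality [14] states that any law $Q$ can be coupled to the standard Gaussian law $Q_0$ with expected squared distance at most $2D(Q\|Q_0)$. Apply it to each posterior of $\Theta$. This gives a standard Gaussian matrix $\Theta'$ that is *independent of $\mathcal D^n$* and satisfies $\mathbb E\|\Theta-\Theta'\|_{\rm F}^2\le2n\log|\mathcal S|$. The new feature vector $X$ is independent of $(\Theta,\Theta',\mathcal D^n)$, so

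$$\mathbb E|(\Theta-\Theta')\mathbf v(X)|^2\le\frac{2n\log|\mathcal S|}N\to0.\tag{19}$$

Put $Z=\Theta'\mathbf v(X)$. Consider the modified experiment in which the new secret $S$ is drawn from $F(Z)$ instead of $f_\Theta(X)$. By (18) and (19), this changes the joint law of all variables by $o(1)$ in total variation.

*Step 3: The attack.* The adversary erases further features, by a fixed rule, until exactly $\lfloor\eta d\rfloor$ are missing. Let $V$ be the set of visible positions, and define

$$\xi_i=\begin{cases}\phi(X_i),&i\in V,\\[2pt]-\lfloor\eta d\rfloor^{-1}\sum_{j\in V}\phi(X_j),&i\notin V,\end{cases}\qquad\quad\beta=\frac1d\sum_i|\xi_i|^2.$$

These are uniformly bounded functions of $Y$.

With probability $1-o(1)$, the empirical distribution of $X$ is within $d^{-1/3}$ of $\nu$. The estimates below hold on this event, uniformly over all erasure patterns. Let $\hat e(a)$ be the fraction of occurrences of the symbol $a$ that are missing. Then $\mathbb E_\nu\hat e=\eta+o(1)$, and $\xi_i=\mathbb E_\nu[\hat e\phi]/\eta+o(1)$ for $i\notin V$. By (2), (16) and continuity,

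$$\beta=J(\hat e,\phi)+o(1)\ge\lambda-o(1),\qquad\frac1d\sum_i\langle\phi(X_i),\xi_i\rangle=\beta+o(1).$$

Form $\tilde{\mathbf v}$ from the $\xi_i$ in the same way that $\mathbf v$ is formed from the $\phi(X_i)$. Set $\gamma=\beta^{k+1}\ge\rho^2-o(1)$. By (17),

$$|\mathbf v|^2=1+o(1),\qquad\langle\mathbf v,\tilde{\mathbf v}\rangle=\gamma+o(1),\qquad|\tilde{\mathbf v}|^2=\gamma+o(1).$$

With an independent standard Gaussian vector $\zeta$, the adversary computes

$$\tilde Z=\frac\rho\gamma\,\Theta'\tilde{\mathbf v}+\Big(1-\frac{\rho^2}\gamma\Big)_+^{1/2}\zeta,$$

taking $\tilde Z=0$ if $\gamma=0$.

In the modified experiment, condition on $(\mathcal D^n,X)$. The matrix $\Theta'$ is still standard Gaussian, and $(S,Y)$ depends on it only through $Z$. The components of its rows orthogonal to $\mathbf v$ are therefore independent of $(Z,S,Y)$, even if the channel uses $S$. So, given $(\mathcal D^n,X,Z,S,Y)$, the vector $\tilde Z$ is Gaussian with mean $(\rho+o(1))Z$ and covariance

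$$\Big[\frac{\rho^2}{\gamma^2}(\gamma-\gamma^2)+1-\frac{\rho^2}\gamma+o(1)\Big]I=(1-\rho^2+o(1))I.$$

Since $\rho<1$ and $|\mathbf v|\to1$, the law of $(S,\tilde Z)$ converges in total variation to its law in the Gaussian model (4). By Step 2, the same holds in the original experiment.

*Step 4: Conclusion.* Let $\mathbf b(\tilde z)\in\mathcal B$ be an optimal action in the Gaussian model. For fixed $(\Theta,\Theta',\mathcal D^n,\zeta)$, the action $\mathbf b(\tilde Z)$ is a function of $Y$, and $(S,Y)$ has the law determined by $f_\Theta$ and $K_{\mathcal D^n}$. Hence

$$\sup_{f:\ \mathbb Ef=p}\mathbb EL_\Psi(f,K_{\mathcal D^n})\ge\mathbb EL_\Psi(f_\Theta,K_{\mathcal D^n})\ge\mathbb E[\mathbf b(\tilde Z)_S].$$

The right side converges to the objective in (4) for $F$. Taking the supremum over $m$ and $F$ completes the proof. □
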